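\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\rank}{rank}
\newcommand{\rpsd}{\rank_{\mathrm{psd}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{fact}{Fact}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}

\title{A tight square-root barrier for stable bounds\\ on the positive semidefinite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riazanov and Vyalyi showed that four particular lower bounds on the positive semidefinite (PSD-) rank cannot be exponential in the dimension of a polytope. We find the limit of all lower bounds that survive an inverse polynomial perturbation of the matrix. We prove that every joint distribution whose matrix has rank $r$ lies within $\ell_1$-distance $\e$ of a matrix of PSD-rank $\exp O(\sqrt r\,\ln^{3/2}(r/\e))$, whatever the size of the matrix. The exponent is optimal up to the logarithmic factor: an explicit rescaled slack matrix of the correlation polytope keeps PSD-rank $\exp\Omega(\sqrt r)$ under all perturbations of size $r^{-3/4}/16$. The proof of this lower bound is short and is based on fidelity. For constant $\e$ the exponent drops to $O(r^{1/3}\ln^2 r)$. We also show that the entanglement of purification of any distribution of rank $r$ is $O(r^{1/3}\ln r)$.
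\end{abstract}

\section{Introduction}

A polytope with many facets can sometimes be described by a small semidefinite program. The least size of such a program, the \emph{semidefinite extension complexity}, is the PSD-rank of the slack matrix of the polytope \cite{GPT13,FMP15}, in analogy with the theorem of Yannakakis for linear programs \cite{Yan91}. The ordinary rank of the slack matrix is the dimension of the polytope plus one. So proving a strong lower bound on the extension complexity means separating the PSD-rank from the ordinary rank.

Several such separations are known. Lee, Raghavendra and Steurer \cite{LRS15} proved the bound $\exp\Omega(n^{2/13})$ for the correlation polytope, which has dimension $d=\Theta(n^2)$. In 2026 much stronger bounds were obtained for constraint satisfaction problems \cite{KL26}, and the bound $\exp\Omega(\sqrt d)$ was obtained for the matching polytope \cite{Ope26}. Pelleriti and Pokutta \cite{PP26} reached $\exp\Omega(d)$ for stable set polytopes. These proofs rely on the special structure of the matrices involved.

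There are also general bounds, defined for every matrix through mutual information or fidelity \cite{LWW17}. Riazanov and Vyalyi \cite{RV17} asked whether they can be exponential in the ordinary rank. They examined four of them and bounded each by a polynomial in the rank and the logarithm of the matrix size. In particular, the mutual information of a distribution of rank $r$ is at most $\ln r$. This leaves open whether a better functional of the same kind could succeed.

Entropic quantities share one feature: they change little when the distribution is slightly perturbed. Any bound with this feature is also a bound on the \emph{approximate} PSD-rank, the least PSD-rank of a matrix within $\ell_1$-distance $\e$. So the general form of the question of \cite{RV17} is the following. How large can the approximate PSD-rank of a distribution of rank $r$ be? Equivalently, how many qubits must two parties share in order to sample such a distribution with error $\e$ \cite{AST03,JSWZ13}?

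For $\e=0$ there is no bound, even when $r=3$ \cite{GRT15}. For $\e>0$, a net argument gives $\exp O(r\ln(r/\e))$. Approximating the entrywise square root by a polynomial gives an exponent of about $\sqrt{r/\e}$, which is no better once $\e\le 1/r$. We are not aware of stronger general bounds in the literature.

\subsection*{Contribution}

Let $R(r,\e)$ be the largest value of the logarithm of the $\e$-approximate PSD-rank over all joint distributions of rank at most $r$. For $r\ge2$ and $0<\e\le 1/2$ we prove
\begin{align*}
R(r,\e)&=O\big(\sqrt r\,\ln^{3/2}(r/\e)\big) &&\text{(Theorem \ref{sqrt})},\\
R(r,\e)&=O\big((r/\e)^{1/3}\ln^{2}(r/\e)\big) &&\text{(Theorem \ref{cube})},\\
R(r,\e)&=\Omega\big(\sqrt r\big)\quad\text{for large $r$ and }\e\le r^{-3/4}/16 &&\text{(Theorem \ref{lower})}.
\end{align*}
Thus $R(r,\e)=r^{1/2+o(1)}$ in the whole range $\exp(-r^{o(1)})\le\e\le r^{-3/4}/16$.

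It follows that no bound which tolerates perturbations of size $\exp(-d^{o(1)})$ can exceed $\exp(d^{1/2+o(1)})$, for any polytope of dimension $d$ and any rescaling of its slack matrix (Corollary \ref{barrier}). This includes the polytopes of \cite{PP26}, whose true complexity is $\exp\Omega(d)$. Bounds which tolerate constant perturbations stop at $\exp(d^{1/3+o(1)})$. So does the bound given by the entanglement of purification, an entropic bound which is at least as strong as the mutual information (Theorem \ref{ep}).

The square-root barrier is attained by the correlation polytope. The bound $\exp\Omega(n)$ on its \emph{exact} extension complexity already follows from \cite{PP26}. What is new in Theorem \ref{lower} is the stability, together with the proof.

Two gaps remain. One is the factor $\ln^{3/2}(r/\e)$. The other concerns constant $\e$, where we do not know whether the exponent $1/3$ is optimal, or even whether $R(r,\e)$ grows faster than $\ln r$.

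\subsection*{Outline of the paper}

Sect.~\ref{prel} fixes the notation. Sect.~\ref{known} defines stable functionals and lists the known facts that we use. In Sect.~\ref{upper} we describe a transformation which splits a nonnegative matrix into submatrices, and derive all the upper bounds from it. The matching lower bound is proved in Sect.~\ref{low}.

\section{Preliminaries}\label{prel}

\subsection{PSD-rank and approximate PSD-rank}

Matrices have rows $x\in X$ and columns $y\in Y$, where $X$ and $Y$ are finite. The \emph{PSD-rank} $\rpsd P$ of a nonnegative matrix $P$ is the least $N$ such that $P(x,y)=\Tr(A_xB_y)$ for complex positive semidefinite $N\times N$ matrices $A_x,B_y$. It is subadditive, and it does not increase when rows or columns are multiplied by nonnegative numbers.

We write $\|P\|_1=\sum_{x,y}|P(x,y)|$. A \emph{distribution} is a nonnegative matrix with $\|P\|_1=1$. Its \emph{approximate PSD-rank} is
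\[
\rpsd^{\e}P=\min\{\rpsd Q:\ Q\ge0,\ \|P-Q\|_1\le\e\}.
\]
A \emph{rescaled slack matrix} of a polytope is a distribution obtained from a matrix of slacks of valid inequalities at vertices by multiplying rows and columns by nonnegative numbers. In dimension $d$ its rank is at most $d+1$.

For a probability vector $\alpha$, we denote by $D_\alpha$ the diagonal matrix with diagonal $\alpha$, and by $\alpha_A$ the vector $\alpha$ conditioned on a set $A$. Relative entropy is denoted by $\KL$. Logarithms are natural and all implied constants are absolute. We always assume $r\ge2$ and $0<\e\le1/2$.

\subsection{Norms and fidelity}

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\tr$, and $\langle U,V\rangle=\Tr U^*V$. The \emph{fidelity} of positive semidefinite matrices is $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_\tr$. It satisfies $F(UU^*,VV^*)=\|U^*V\|_\tr$ and is concave in each argument. On matrices of trace one, $\arccos F$ is a metric \cite[Ch.~9]{NC00}. The Powers--St{\o}rmer inequality $\|\rho^{1/2}-\sigma^{1/2}\|_F^2\le\|\rho-\sigma\|_\tr$ \cite{PS70} gives
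\begin{equation}\label{ps}
\Tr\rho+\Tr\sigma-\|\rho-\sigma\|_\tr\le 2F(\rho,\sigma).
\end{equation}

\section{Stable bounding functionals on the PSD-rank}\label{known}

\subsection{Stability and the entanglement of purification}

Following \cite{RV17}, we call $B$ a \emph{bounding functional} if $B(Q)\le\rpsd Q$ for all distributions $Q$. We say that $B$ is \emph{$\e$-stable at $P$} if $B(Q)\ge B(P)^{1/2}$ for all distributions $Q$ with $\|P-Q\|_1\le\e$. The exponent $1/2$ could be replaced by any positive constant.

An \emph{amplitude matrix} of $P$ is a complex block matrix $\Psi=(\Psi_{xy})$ with $\|\Psi_{xy}\|_F^2=P(x,y)$. It describes a shared pure state from which two parties sample $P$ by local measurements.

\begin{fact}[\cite{JSWZ13}]\label{amp}
A matrix of PSD-rank $N$ has an amplitude matrix of rank at most $N$, namely $\Psi_{xy}=A_x^{1/2}B_y^{1/2}$.
\end{fact}

If $P$ is a distribution, the squared singular values of $\Psi$ sum to one. The infimum of their Shannon entropy over all amplitude matrices is the \emph{entanglement of purification} $E_p(P)$ \cite{THLD02}. By Fact \ref{amp}, $\exp E_p$ is a bounding functional; see also \cite{DN19}. By Holevo's theorem, $E_p(P)$ is at least the mutual information of $P$.

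\subsection{Approximation of the square root}

The idea of sampling a distribution through a low-rank approximation of its entrywise square root comes from \cite{AST03}. We use it in the following form.

\begin{fact}\label{square}
Let $M$ be a real matrix of rank at most $r$, and let $g$ be a real polynomial of degree $s$. Then the matrix with entries $g(M(x,y))$ has rank at most $(r+1)^s$. Hence the matrix with entries $\alpha(x)\beta(y)\,g(M(x,y))^2$ has PSD-rank at most $(r+1)^s$ for all $\alpha,\beta\ge0$.
\end{fact}

\begin{fact}\label{poly}
Let $s\ge1$ be an integer.
\begin{enumerate}
\item[(a)] For $0<\theta\le1/2$ there is a real polynomial $g$ of degree at most $s$ such that $|g(t)-\sqrt t|\le 2\theta^{-1/2}e^{-2s\sqrt\theta}$ on $[\theta,1]$, and $|g(t)|\le3(s+1)$ on $[0,1]$.
\item[(b)] There is a real polynomial $g$ of degree at most $s$ such that $|g(t)-\sqrt t|=O(1/s)$ on $[0,1]$.
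\end{enumerate}
\end{fact}

Part (a) is Bernstein's estimate for the truncated Chebyshev series \cite[Ch.~8]{Tre13}. The ellipse with foci $\theta,1$ through $0$ has parameter $\varrho=(1+\sqrt\theta)/(1-\sqrt\theta)\ge e^{2\sqrt\theta}$. Inside it $\sqrt t$ is analytic and bounded by $3/2$. So the $j$-th Chebyshev coefficient is at most $3\varrho^{-j}$, while the $j$-th Chebyshev polynomial is bounded by $1$ on $[\theta,1]$ and by $\varrho^j$ on $[0,1]$. Part (b) is Jackson's theorem for the even function $|z|$, with $t=z^2$.

\section{Upper bounds on the stable functionals}\label{upper}

\subsection{Splitting transformation}\label{split}

We cut a matrix into submatrices until each of them is a rescaling of a matrix with almost no small entries. The square root of such a matrix is well approximated by a polynomial.

The recursion is modelled on that of Nisan and Wigderson \cite{NW95} for Boolean matrices, where a monochromatic rectangle lets one of the players reduce the rank. Rectangles of relative size $\exp(-r^{1/2+o(1)})$ were found for Boolean matrices in \cite{Lov16,Rot14}, and for nonnegative integer matrices with bounded average in \cite{HMST24}. Our matrices have arbitrary nonnegative entries, and we replace the rank by the following potential:
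\[
\nu(P)=\min\Big\{\sum_x\|a_x\|\cdot\sum_y\|b_y\|\ :\ P(x,y)=\langle a_x,b_y\rangle\Big\}.
\]
The minimum is over real vectors. By projecting, we may take them in dimension $\rank P$, so it is attained.

\begin{lem}\label{pot}
For every real matrix $M$ and probability vectors $\alpha,\beta$,
\begin{equation}\label{nu}
\nu(D_\alpha MD_\beta)\le\|D_\alpha^{1/2}MD_\beta^{1/2}\|_\tr .
\end{equation}
If $P$ is nonnegative and $\rank P\le r$, then $\|P\|_1\le\nu(P)\le r\|P\|_1$.
\end{lem}
\begin{proof}
Write $D_\alpha^{1/2}MD_\beta^{1/2}=UV^T$, where $\|U\|_F^2$ and $\|V\|_F^2$ both equal the trace norm. Take $a_x=\sqrt{\alpha(x)}\,U_x$ and $b_y=\sqrt{\beta(y)}\,V_y$, where $U_x,V_y$ are the rows. The Cauchy--Schwarz inequality gives \eqref{nu}.

The bound $\|P\|_1\le\nu(P)$ follows from $P(x,y)\le\|a_x\|\|b_y\|$. For the other bound, let $P$ be a distribution without zero rows and columns, and let $\alpha,\beta$ be its marginals. By Cauchy--Schwarz, $\|D_\alpha^{-1/2}PD_\beta^{-1/2}\|\le1$. So the trace norm of this matrix is at most $r$, and \eqref{nu} applies.
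\end{proof}

Call $M$ \emph{normalized} if $M(x,y)=\langle u_x,v_y\rangle\ge0$ for unit vectors $u_x,v_y\in\RR^r$. Its entries lie in $[0,1]$. For probability vectors $\alpha',\beta'$ put
\[
F_M(\alpha',\beta')=\|D_{\alpha'}^{1/2}MD_{\beta'}^{1/2}\|_\tr=F\big(\EE_{\alpha'}\,u_xu_x^T,\ \EE_{\beta'}\,v_yv_y^T\big)\le1 .
\]
Let $P\ne0$ be nonnegative of rank at most $r$, and discard its zero rows and columns. Normalizing the vectors of an optimal factorization gives the \emph{normal form}
\[
P=\nu(P)\,D_\alpha MD_\beta ,
\]
where $M$ is normalized and $\alpha,\beta$ are positive probability vectors. By \eqref{nu} we have $F_M(\alpha,\beta)=1$, so $\EE_\alpha u_xu_x^T=\EE_\beta v_yv_y^T$. The triangle inequality now gives, for all $\alpha',\beta'$,
\begin{equation}\label{triangle}
\arccos F_M(\alpha',\beta')\le\arccos F_M(\alpha',\beta)+\arccos F_M(\alpha,\beta').
\end{equation}

For the rest of this subsection we fix two parameters
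\begin{equation}\label{par}
L\ge4r,\qquad 1\le k\le L/64 .
\end{equation}
For a normalized $M$ we define the \emph{free energy}
\[
\Phi_M(\alpha,\beta)=\min_{\alpha',\beta'}\Big[L\cdot\EE_{\alpha'\otimes\beta'}M+\KL(\alpha'\|\alpha)+\KL(\beta'\|\beta)\Big].
\]
The next two lemmas treat the cases of small and large free energy.

\begin{lem}\label{small}
If $\Phi_M(\alpha,\beta)\le k$, then every minimizing pair satisfies $F_M(\alpha',\beta')\le1/2$.
\end{lem}
\begin{proof}
Let $f,g$ have mean $0$ and variance $1$ under $\alpha',\beta'$ respectively. Replace the pair by $\alpha'(1+tf)$ and $\beta'(1\pm tg)$. The second derivative of the objective at $t=0$ equals $2\pm2L\,\EE[f(x)M(x,y)g(y)]$, and it is nonnegative. Hence $|\EE[fMg]|\le1/L$.

Put $K=D_{\alpha'}^{1/2}MD_{\beta'}^{1/2}$, and let $a,b$ be the unit vectors $\sqrt{\alpha'},\sqrt{\beta'}$. Then
\[
K=(I-aa^T)K(I-bb^T)+aa^TK+(I-aa^T)Kbb^T .
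\]
The first term has rank at most $r$, and we have just shown that its norm is at most $1/L$. Each of the other terms has rank at most one and norm at most $\|K\|_F$. Since $0\le M\le1$, we have $\|K\|_F^2\le\EE_{\alpha'\otimes\beta'}M\le k/L$. Therefore $\|K\|_\tr\le r/L+2\sqrt{k/L}\le1/2$.
\end{proof}

\begin{lem}\label{large}
If $\Phi_M(\alpha,\beta)>k$, then
\[
\EE_{\alpha\otimes\beta}M>\frac kL\qquad\text{and}\qquad
\Pr_{\alpha\otimes\beta}\Big[M\le\frac k{3L}\Big]\le\exp\Big(-\frac{k^2}{9L}\Big).
\]
\end{lem}
\begin{proof}
The first inequality follows by taking $\alpha'=\alpha$ and $\beta'=\beta$. For the second we use the Hubbard--Stratonovich decomposition of a Gibbs measure into product measures; compare \cite{BB19,Eld20}.

Let $t=k/3$. Draw $(x,y)$ from $\gamma(x,y)\propto\alpha(x)\beta(y)e^{-tM(x,y)}$. Put $z=\sqrt t\,(u_x-v_y)+\xi$, where $\xi$ is an independent standard Gaussian vector. Since $\|u_x-v_y\|^2=2-2M(x,y)$, the law of $(x,y)$ given $z$ is proportional to
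\[
\alpha(x)e^{\sqrt t\langle z,u_x\rangle}\cdot\beta(y)e^{-\sqrt t\langle z,v_y\rangle}.
\]
So it is a product $\alpha^z\otimes\beta^z$. The mutual information $I$ between $(x,y)$ and $z$ is at most $\EE\,t\|u_x-v_y\|^2/2\le t$, and
\[
\EE_z\KL(\alpha^z\otimes\beta^z\,\|\,\alpha\otimes\beta)=I+\KL(\gamma\,\|\,\alpha\otimes\beta).
\]
We substitute $\alpha^z,\beta^z$ into the definition of $\Phi_M$, average over $z$, and use $t\le L$:
\[
k<t+\frac Lt\Big(t\,\EE_\gamma M+\KL(\gamma\,\|\,\alpha\otimes\beta)\Big)=t-\frac Lt\ln\EE_{\alpha\otimes\beta}\,e^{-tM}.
\]
Suppose that the event $M\le k/(3L)$ has probability $e^{-p}>0$. Then the right-hand side is at most $t+k/3+Lp/t=2k/3+3Lp/k$. Hence $p>k^2/(9L)$.
\end{proof}

A \emph{piece} of $P$ is its restriction $P_{A\times B}$ to a rectangle, extended by zeros. We call a piece \emph{terminal of weight $w$} if on its rectangle it equals $wD_\alpha MD_\beta$, where $M$ is normalized and $\Phi_M(\alpha,\beta)>k$.

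\begin{lem}\label{step}
Every nonnegative $P\neq0$ of rank at most $r$ is a sum of at most $e^{66k}$ pieces on disjoint rectangles, with the following properties. At most one piece is declared terminal, and the others are called active. If $w$ is the weight of the terminal piece ($w=0$ if there is none) and $\nu'$ is the total potential of the active pieces, then
\[
\nu'\le\tfrac{31}{32}\,\nu(P),\qquad w+\nu'\le\nu(P).
\]
\end{lem}
\begin{proof}
Scale so that $\nu(P)=1$, and take the normal form $P=D_\alpha MD_\beta$. Restricting the factorization shows that $\nu(P_{A\times B})\le\alpha(A)\beta(B)$ for every rectangle. Start with $A=X$ and $B=Y$, and repeat the following step as long as $\alpha(A),\beta(B)\ge1/2$.

If $\Phi_M(\alpha_A,\beta_B)>k$, we stop. The piece $P_{A\times B}$ is terminal of weight $w=\alpha(A)\beta(B)\ge1/4$. The pieces on $(X\setminus A)\times Y$ and $A\times(Y\setminus B)$ have total potential at most $1-w$, and the lemma follows.

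Otherwise Lemma \ref{small} gives $\alpha',\beta'$ with $\KL(\alpha'\|\alpha_A)+\KL(\beta'\|\beta_B)\le k$ and $F_M(\alpha',\beta')\le1/2$. By \eqref{triangle}, one of $F_M(\alpha',\beta)$ and $F_M(\alpha,\beta')$ is at most $\cos(\pi/6)<7/8$. Suppose it is the first; the other case is symmetric. We claim that there is a set $C\subseteq A$ with
\begin{equation}\label{set}
\alpha(C)\ge\tfrac12e^{-64k},\qquad F_M(\alpha_C,\beta)\le\tfrac{15}{16}.
\end{equation}
Let $f=\alpha'/\alpha_A$, $C_t=\{x\in A:f(x)>t\}$ and $q(t)=\alpha_A(C_t)$. Then $q$ is a probability density on $(0,\infty)$, and $\alpha'=\int q(t)\,\alpha_{C_t}\,dt$. Draw $t$ from $q$. By concavity, $\EE_tF_M(\alpha_{C_t},\beta)\le7/8$. So $C_t$ satisfies the second condition in \eqref{set} with probability at least $1/15$. Next, Gibbs' inequality with the density $(1+t)^{-2}$ gives
\[
\EE_t\ln\frac1{q(t)}\le2\int_0^\infty q(t)\ln(1+t)\,dt\le2\,\EE_{\alpha_A}[f\ln(1+f)]\le2k+2\le4k .
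\]
So the first condition fails with probability at most $1/16$, and the claim follows. We remove $C$ from $A$ (in the symmetric case, a set of columns from $B$) and repeat the step.

If we never stop at a terminal piece, then eventually $\alpha(A)<1/2$ or $\beta(B)<1/2$, say the former. We ignore the removed sets of columns and split $P$ by rows only, into $P_{A\times Y}$ and the pieces $P_{C\times Y}$ for the removed sets $C\subseteq X$. There are at most $2e^{64k}+1$ pieces. By \eqref{nu} and \eqref{set}, $\nu(P_{C\times Y})\le\frac{15}{16}\alpha(C)$. Hence $\nu'\le\alpha(A)+\frac{15}{16}(1-\alpha(A))\le\frac{31}{32}$.
\end{proof}

The \emph{splitting transformation} starts with a distribution $P$ as the only active piece. In each round it applies Lemma \ref{step} to every nonzero active piece.

\begin{lem}\label{rounds}
Let $P$ be a distribution of rank at most $r$. After $j$ rounds there are at most $e^{66kj}$ pieces. The terminal pieces have total weight at most $r$, and the active pieces have total $\ell_1$-norm at most $r(31/32)^j$. After finitely many rounds all nonzero pieces are terminal.
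\end{lem}
\begin{proof}
Pieces have rank at most $r$, so the bounds follow from Lemmas \ref{pot} and \ref{step} by induction. An active piece has a smaller potential than its parent, hence a strictly smaller support. So the process ends.
\end{proof}

\subsection{Upper bound for small errors}

\begin{thm}\label{sqrt}
Let $P$ be a distribution of rank at most $r$. Then
\[
\ln\rpsd^\e P=O\big(\sqrt r\,\ln^{3/2}(r/\e)\big).
\]
\end{thm}
\begin{proof}
We first record the net bound. In the normal form of $P$, move every $u_x$ to the nearest point of an $(\e/r)$-net of the unit sphere with at most $(3r/\e)^r$ points. Then replace the negative entries by zeros. The error is at most $\nu(P)\e/r\le\e$, and rows with the same net point are proportional. Hence
\begin{equation}\label{net}
\ln\rpsd^\e P\le r\ln(3r/\e).
\end{equation}
Put $\ell=\ln(r/\e)>1$. If $\ell\ge r$, then \eqref{net} proves the theorem. So assume $\ell<r$, and put
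\[
p=C_0\ell,\qquad L=4r+2^{16}p,\qquad k=3\sqrt{Lp},\qquad\theta=\frac k{3L}=\sqrt{p/L},
\]
where the constant $C_0\ge1$ is chosen below. These parameters satisfy \eqref{par}, and $\theta^{-2}\le4r+2^{16}$.

By Fact \ref{poly}(a) there is a polynomial $g$ of degree at most $s=O(r^{1/4}\ell)$ with
\[
|g(t)^2-t|\le\frac\e{4r}\ \text{ on }[\theta,1],\qquad |g(t)^2-t|\le9(s+1)^2\ \text{ on }[0,\theta].
\]
The bound on $s$ does not depend on $C_0$. So we can fix $C_0$ such that $9(s+1)^2e^{-p}\le\e/(4r)$.

Run $j=O(\ell)$ rounds of the splitting transformation, so that the active pieces have total norm at most $\e/2$, and discard these pieces. In every terminal piece $wD_\alpha MD_\beta$ replace $M(x,y)$ by $g(M(x,y))^2$. By Lemma \ref{large}, $\Pr_{\alpha\otimes\beta}[M\le\theta]\le e^{-p}$, so the piece changes by at most $w\e/(2r)$. The weights sum to at most $r$. Hence the sum $Q$ of the new pieces satisfies $\|P-Q\|_1\le\e$. By Fact \ref{square} and subadditivity,
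\[
\ln\rpsd Q\le66kj+s\ln(r+1)=O\big(\sqrt r\,\ell^{3/2}\big).\qedhere
\]
\end{proof}

\subsection{Upper bound for large errors}

\begin{thm}\label{cube}
Let $P$ be a distribution of rank at most $r$. Then
\[
\ln\rpsd^\e P=O\big((r/\e)^{1/3}\ln^2(r/\e)\big).
\]
\end{thm}
\begin{proof}
Put $k=(r/\e)^{1/3}$ and $\ell=\ln(r/\e)$. If $k>r$, we use \eqref{net}. Otherwise let $L=64r$ and $\theta=\e k/(4L)=1/(256k^2)$. Compose the polynomial of Fact \ref{poly}(a) with the map $t\mapsto\theta+(1-\theta)t$. This gives a polynomial $g$ of degree $s=O(k\ell)$ with $|g(t)^2-t|\le2\theta$ on $[0,1]$.

As before, run $j=O(\ell)$ rounds, discard active pieces of total norm at most $\e/2$, and replace $M(x,y)$ by $g(M(x,y))^2$ in the terminal pieces. By Lemma \ref{large}, $2\theta\le\frac\e2\,\EE_{\alpha\otimes\beta}M$ in each of them. So each terminal piece changes by at most $\e/2$ times its own $\ell_1$-norm, and the total error is at most $\e$. The logarithm of the PSD-rank is at most $66kj+s\ln(r+1)=O(k\ell^2)$.
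\end{proof}

\begin{cor}\label{barrier}
Let $P$ be a rescaled slack matrix of a polytope of dimension $d\ge2$. If a bounding functional $B$ is $\e$-stable at $P$, then
\[
\ln B(P)=O\Big(\min\big\{\sqrt d\,\ln^{3/2}(d/\e),\ (d/\e)^{1/3}\ln^2(d/\e)\big\}\Big).
\]
\end{cor}
\begin{proof}
If $\|P-Q\|_1\le\e/2$, then the distribution $Q/\|Q\|_1$ is within $\e$ of $P$. Hence $B(P)^{1/2}\le\rpsd^{\e/2}P$, and we apply Theorems \ref{sqrt} and \ref{cube} with $r=d+1$.
\end{proof}

\subsection{Upper bound on the entanglement of purification}

\begin{thm}\label{ep}
Let $P$ be a distribution of rank at most $r$. Then $E_p(P)=O(r^{1/3}\ln r)$.
\end{thm}
\begin{proof}
We use the following remark twice. Let $W$ be a random variable and let $J\ge1$ be an integer function of $W$. Suppose that at most $e^{aj}$ values of $W$ have $J=j$. Comparing the law of $J$ with the weights $2^{-j}$, we get
\begin{equation}\label{ent}
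H(W)=H(J)+H(W|J)\le(\ln2+a)\,\EE J .
\end{equation}

Run the splitting transformation to the end, with $k=r^{1/3}$ and $L=64r$. Let $W$ be the piece containing a sample from $P$, and let $J$ be the round in which it was created. By Lemma \ref{rounds}, $\Pr[J>j]\le r(31/32)^j$, so $\EE J=O(\ln r)$. By \eqref{ent}, $H(W)=O(k\ln r)$.

Consider a terminal piece $wD_\alpha MD_\beta$. By Lemma \ref{large}, $m=\EE_{\alpha\otimes\beta}M>r^{-2/3}/64$. The distribution $P$ conditioned on this piece has the amplitude matrix $\psi(x,y)=\sqrt{\alpha(x)\beta(y)M(x,y)/m}$. By Facts \ref{square} and \ref{poly}(b), $\psi$ is within Frobenius distance $O(1/(s\sqrt m))$ of a matrix of rank at most $(r+1)^s$.

Order the singular values of $\psi$ decreasingly, and draw an index $i$ with probability $\sigma_i(\psi)^2$. Let $J'$ be the least $s\ge1$ with $i\le(r+1)^s$. The Eckart--Young theorem gives $\Pr[J'>s]=O(1/(ms^2))$, so $\EE J'=O(m^{-1/2})=O(r^{1/3})$. By \eqref{ent}, the entropy of $i$ is $O(r^{1/3}\ln r)$.

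Finally, take the direct sum of the matrices $\psi$ over all pieces, each multiplied by the square root of the probability of its piece. Grouping the rows by $x$ and the columns by $y$, we obtain an amplitude matrix of $P$. Its entropy is $H(W)$ plus the average entropy of the matrices $\psi$.
\end{proof}

\section{Lower bound on the approximate PSD-rank}\label{low}

Let $\mu=(9/16,\,6/16,\,1/16)$ be the binomial distribution on $\{0,1,2\}$ with mean $1/2$. We also write $\mu$ for its $n$-th power. For $n$ divisible by $4$ and $x,y\in\{0,1,2\}^n$, put $T=T(x,y)=\langle x,y\rangle-n/4$. Under $\mu\otimes\mu$ this is an integer with mean $0$ and variance $vn$, where $v=21/64$. Hence
\[
P_n(x,y)=\mu(x)\mu(y)\,\frac{T(T-1)}{vn}
\]
is a distribution. Its rank is at most $\binom{n+2}2\le n^2$. Writing $x_i=z_i+z_{n+i}$, we see that $P_n$ is a rescaled slack matrix of the correlation polytope $\mathrm{conv}\{zz^T:z\in\{0,1\}^{2n}\}$.

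\begin{thm}\label{lower}
There is $c>0$ such that for all large $n$ divisible by $4$ and $\e=n^{-3/2}/16$,
\[
\rpsd^\e P_n\ge e^{cn}.
\]
\end{thm}

Taking $n=4\lfloor\sqrt r/4\rfloor$ gives the bound on $R(r,\e)$ stated in the introduction.

The polynomial $T(T-1)$ is nonnegative on the integers and negative at $1/2$. We detect this with the linear functional that interpolates the law of $T$ at the point $1/2$:
\[
\Lambda(Q)=\sum_{x,y}Q(x,y)\,\lambda(T),\qquad
\lambda(T)=\int_{-\pi}^{\pi}e^{i\omega(T-1/2)}\,d\omega=\frac{2(-1)^{T+1}}{T-1/2}.
\]
Note that $|\lambda|\le4$. We show that $\Lambda$ is negative at $P_n$, and almost nonnegative on nearby matrices of small PSD-rank.

\begin{lem}\label{neg}
For large $n$ we have $\Lambda(P_n)\le-3n^{-3/2}$.
\end{lem}
\begin{proof}
Let $\chi(\omega)=\EE\,e^{i\omega(x_1y_1-1/4)}$. Since $x_1y_1$ takes both values $0$ and $1$, we have $|\chi(\omega)|\le e^{-c'\omega^2}$ on $[-\pi,\pi]$ for some $c'>0$. From $T(T-1)=(T-1/2)^2-1/4$ we get
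\[
vn\,\Lambda(P_n)=-2\,\EE\big[(-1)^T(T-1/2)\big]-\frac14\int_{-\pi}^\pi\chi(\omega)^ne^{-i\omega/2}\,d\omega .
\]
The first term is $O(n|\chi(\pi)|^{n-1})$, which is exponentially small. The substitution $\omega=t/\sqrt n$ and dominated convergence show that the integral equals $(1+o(1))\sqrt{2\pi/(vn)}$. It remains to note that $\sqrt{2\pi}/(4v^{3/2})>3$.
\end{proof}

The next lemma is the source of positivity. It resembles the arguments used for completely positive semidefinite matrices supported on a cycle \cite{LP15}. One of its hypotheses concerns column spaces and the other concerns row spaces.

\begin{lem}\label{cycle}
Let $V_1,\dots,V_4$ be matrices of the same size with $\|V_i\|_F\le2$. Suppose that $\|V_1^*V_3\|_\tr\le\zeta$ and $\|V_4V_2^*\|_\tr\le\zeta$. Then
\[
\sum_{i=1}^4\|V_i\|_F^2+2\re\big(\langle V_1,V_2\rangle+\langle V_2,V_3\rangle+\langle V_3,V_4\rangle-\langle V_1,V_4\rangle\big)\ge-4\zeta-16\sqrt\zeta .
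\]
\end{lem}
\begin{proof}
Let $\rho=V_1V_1^*$ and $\sigma=V_3V_3^*$, and let $\Pi$ be the projection onto the positive eigenspace of $\rho-\sigma$. By \eqref{ps},
\[
\|(I-\Pi)V_1\|_F^2+\|\Pi V_3\|_F^2=\tfrac12\big(\Tr\rho+\Tr\sigma-\|\rho-\sigma\|_\tr\big)\le\zeta .
\]
So the reflection $U=I-2\Pi$ satisfies $\|UV_1+V_1\|_F\le2\sqrt\zeta$ and $\|UV_3-V_3\|_F\le2\sqrt\zeta$. Moreover, $|\langle V_1,V_3\rangle|\le\zeta$ and $|\langle V_2,UV_4\rangle|=|\Tr(UV_4V_2^*)|\le\zeta$. Expanding $\|V_1+V_2+V_3+UV_4\|_F^2\ge0$ gives the claim.
\end{proof}

To check the hypotheses of Lemma \ref{cycle} we need a fidelity estimate for the symmetric matrices
\[
K_\omega(x,y)=\sqrt{\mu(x)\mu(y)}\;e^{i\omega(T(x,y)-1/2)}.
\]
Here the asymmetry of $\mu$ is used: it distinguishes $\omega$ from $-\omega$.

\begin{lem}\label{fid}
There is $\kappa<1$ with the following property. If $\omega$ and $\omega'$ are at distance at least $\pi/2$ modulo $2\pi$, then for every $n$ and every diagonal matrix $D$,
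\[
\|K_\omega DK_{\omega'}^*\|_\tr\le\kappa^n\|D\|,\qquad\|K_\omega^*DK_{\omega'}\|_\tr\le\kappa^n\|D\| .
\]
\end{lem}
\begin{proof}
The second inequality follows from the first by transposition. For $b\in\{0,1,2\}$ consider the unit vectors $\varphi_b=(\sqrt{\mu(a)}\,e^{i\omega ab})_{a=0,1,2}$, and put $\varphi_y=\varphi_{y_1}\otimes\dots\otimes\varphi_{y_n}$. Define $\varphi'_b,\varphi'_y$ in the same way from $\omega'$. Up to a phase, $K_\omega DK_{\omega'}^*=\EE_y\,D_{yy}\,\varphi_y\varphi_y'^*$. Since the trace norm of $Z$ is the maximum of $|\Tr UZ|$ over unitary $U$, it suffices to prove
\begin{equation}\label{conv}
\EE_y\,|\varphi_y'^*U\varphi_y|^2\le\kappa^{2n}\qquad\text{for every unitary }U.
\end{equation}

We reduce this to one coordinate by the duality argument that proves additivity of the conditional min-entropy \cite{KRS09}. Let $C=\EE_b\,(\varphi_b'\otimes\bar\varphi_b)(\varphi_b'\otimes\bar\varphi_b)^*$, and let $\Tr_1$ be the partial trace over the first factor. Put
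\[
f(\omega,\omega')=\max\{\Tr(C\Omega):\ \Omega\succeq0,\ \Tr_1\Omega=I\}=\min\{\Tr S:\ I\otimes S\succeq C\}.
\]
These are dual semidefinite programs, and both are strictly feasible. The first form shows that $f$ is continuous. Let $S$ be optimal, and let $u$ be the vector of entries of $U$. With the tensor factors suitably ordered, the left-hand side of \eqref{conv} equals
\[
u^*C^{\otimes n}u\le u^*(I\otimes S^{\otimes n})u=f(\omega,\omega')^n .
\]
Passing to $U^*$ shows that it is also at most $f(\omega',\omega)^n$. By compactness it remains to prove that $\min\{f(\omega,\omega'),f(\omega',\omega)\}<1$ whenever $\omega\ne\omega'$ modulo $2\pi$.

Decomposing an optimal $\Omega$ into terms of rank one, we get matrices $W_j$ with $\sum_jW_j^*W_j=I$ and
\[
f(\omega,\omega')=\EE_b\sum_j|\varphi_b'^*W_j\varphi_b|^2\le1 .
\]
Equality forces $W_j\varphi_b=h_b(j)\,\varphi'_b$ for some unit vectors $h_b$. In that case
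\[
\langle\varphi_a,\varphi_b\rangle=\langle h_a,h_b\rangle\langle\varphi'_a,\varphi'_b\rangle .
\]
We have $\langle\varphi_a,\varphi_b\rangle=\eta(\omega(b-a))^2$, where $\eta(t)=(3+e^{it})/4$ never vanishes.

Suppose that $f(\omega,\omega')=f(\omega',\omega)=1$. Then $|\langle\varphi_a,\varphi_b\rangle|=|\langle\varphi'_a,\varphi'_b\rangle|$ for all $a,b$. In particular $|\eta(\omega)|=|\eta(\omega')|$, so $\omega'=\pm\omega$. Also the vectors $h_b$ coincide up to phases. Hence the product
\[
\langle\varphi_0,\varphi_1\rangle\langle\varphi_1,\varphi_2\rangle\langle\varphi_2,\varphi_0\rangle=\delta^2,\qquad\delta=\eta(\omega)^2\eta(-2\omega),
\]
takes the same value for $\omega$ and $\omega'$. If $\omega'=-\omega$, this means that $\delta^2$ is real. Since $|\arg\eta|\le\arcsin(1/3)<\pi/6$, we have $\re\delta>0$, so $\delta$ is real. But $\im\delta=\frac3{16}\sin\omega\,(1-\cos\omega)$. Thus $\omega\in\{0,\pi\}$, and again $\omega'=\omega$ modulo $2\pi$.
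\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\|P_n-Q\|_1\le\e$ and $N=\rpsd Q$.

\emph{Truncation.} Replace by zeros every row and every column of $Q$ whose sum is more than twice the corresponding sum in $P_n$. This changes $Q$ by at most $4\e$. Since $|T|\le4n$, the row and column sums are now $O(n)\mu(x)$ and $O(n)\mu(y)$.

By Fact \ref{amp}, the new matrix has an amplitude matrix with a singular value decomposition $\sum_{j\le N}\sigma_ja_jb_j^*$. Let $a_j(x)$ and $b_j(y)$ be the blocks of the singular vectors. The number $\sigma_j^2\|a_j(x)\|^2$ is at most the sum of row $x$, and similarly for columns. So
\begin{equation}\label{blocks}
\sigma_j^2\|a_j(x)\|^2=O(n)\mu(x),\qquad\sigma_j^2\|b_j(y)\|^2=O(n)\mu(y).
\end{equation}
Let $\Psi$ be the sum of the terms with $\sigma_j\ge\e/\sqrt N$, and put $Q'(x,y)=\|\Psi_{xy}\|_F^2$. The omitted part has Frobenius norm at most $\e$, and the whole amplitude matrix has Frobenius norm at most $\sqrt{1+\e}$. So the omission adds at most $3\e$ to the $\ell_1$-error. Thus $\|P_n-Q'\|_1\le8\e$, and Lemma \ref{neg} gives
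\begin{equation}\label{negQ}
\Lambda(Q')\le-3n^{-3/2}+32\e=-n^{-3/2}.
\end{equation}

\emph{Phases.} Let $\Psi_\omega$ be the matrix with blocks $e^{i\omega(T(x,y)-1/2)}\Psi_{xy}$. Let $G_j$ be the matrix whose column $x$ equals $\sigma_ja_j(x)/\sqrt{\mu(x)}$ in block $x$ and is zero elsewhere. Define $H_j$ from $b_j$ in the same way. Then
\[
\Psi_\omega=\sum_{j:\ \sigma_j\ge\e/\sqrt N}\sigma_j^{-1}\,G_jK_\omega H_j^* .
\]
By \eqref{blocks}, $\|G_j\|$ and $\|H_j\|$ are $O(\sqrt n)$. All the matrices $G_j^*G_l$ and $H_j^*H_l$ are diagonal. So for $\omega,\omega'$ at distance at least $\pi/2$ modulo $2\pi$, Lemma \ref{fid} gives
\begin{equation}\label{orth}
\|\Psi_\omega\Psi_{\omega'}^*\|_\tr\le\zeta,\qquad\|\Psi_\omega^*\Psi_{\omega'}\|_\tr\le\zeta,\qquad
\zeta=N^2\cdot\frac N{\e^2}\cdot O(n^2)\,\kappa^n=O(N^3n^5\kappa^n).
\end{equation}

\emph{Four arcs.} We have $\langle\Psi_\omega,\Psi_{\omega'}\rangle=\sum_{x,y}Q'(x,y)\,e^{i(\omega'-\omega)(T-1/2)}$ and $\Psi_{\omega+2\pi}=-\Psi_\omega$. Therefore
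\[
2\pi\Lambda(Q')=\int_0^{2\pi}\!\!\int_{\omega-\pi}^{\omega+\pi}\langle\Psi_\omega,\Psi_{\omega'}\rangle\,d\omega'\,d\omega
=\int_0^{2\pi}\!\!\int_0^{2\pi}\operatorname{sign}\big(\pi-|\omega-\omega'|\big)\,\langle\Psi_\omega,\Psi_{\omega'}\rangle\,d\omega'\,d\omega .
\]
Cut $[0,2\pi]$ into four consecutive intervals $I_1,\dots,I_4$ of length $\pi/2$, and put $V_i=\int_{I_i}\Psi_\omega\,d\omega$. Then $\|V_i\|_F\le\frac\pi2\sqrt{1+\e}\le2$. Almost everywhere on $I_i\times I_j$, the sign is $+1$ if $|i-j|\le1$ and $-1$ if $|i-j|=3$. If $|i-j|=2$, then by \eqref{orth} the integrand is at most $\zeta$ in absolute value.

So $2\pi\Lambda(Q')$ differs by $O(\zeta)$ from the left-hand side in Lemma \ref{cycle}. By \eqref{orth}, the hypotheses of that lemma hold with $\pi^2\zeta/4$ in place of $\zeta$. Hence
\[
\Lambda(Q')\ge-O\big(\zeta+\sqrt\zeta\big).
\]
Comparing with \eqref{negQ}, we get $\zeta=\Omega(n^{-3})$. Thus $N^3=\Omega(n^{-8}\kappa^{-n})$, which proves the theorem.
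\end{proof}

\end{document}
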